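# Optimal Size of Quadrature and Product-Form Approximations for the Non-Preemptive Markovian Priority Queue

Claude

*Autonomous unpublished manuscript*

**Abstract.** The worst-case number of terms needed to approximate the wait-conditional joint queue-length distribution is determined, up to constant factors, for the $K$-level non-preemptive M/M/$c$ priority queue with a common service rate. Let $K\ge2$ and the $\ell^1$ error $0<\varepsilon<1$ be fixed, and let the total traffic intensity $r$ be divided among the levels in the least favourable way. Sums of geometric terms, such as quadrature rules produce, then require of order $(1-r)^{-(K-2)/2}$ terms. Sums of arbitrary products require of order $(1-r)^{-\lfloor K/3\rfloor/2}$ terms. For $K\ge3$, matrix products require matrices whose size is of order $(1-r)^{-1/2}$. For two levels, an explicit rule with $O(\ln^2(1/\varepsilon))$ nodes covers the entire ergodic region, and this order is optimal. The existing Gauss–Chebyshev rule needs at least $(1-\varepsilon)r/(1-r)$ nodes when the high-priority intensity exceeds $r^2$.

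*MSC subject classification:* Primary: 90B22; secondary: 60K25, 41A46

## 1. Introduction

This paper asks how short a finite sum can be if it is to reproduce the joint queue-length probability mass function (PMF) of the non-preemptive Markovian priority queue. Throughout, all levels share one service rate, the PMF is conditioned on all servers being busy, and errors are measured in the $\ell^1$ norm.

For two priority levels, Zuk and Kirszenblat [13] reduced Cohen's probability generating function (PGF) [4] to a pole term and a real integral, which they evaluated by Gauss–Chebyshev quadrature. Each node contributes a product of powers of the form $x^\ell y^m$. They left open whether the method extends to more levels. Any extension in which the integrand remains a product of powers again yields a sum of geometric terms, whatever the contour or the number of integration variables. A lower bound on the length of such sums therefore limits all of these extensions at once.

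We find that the two-level rule can be improved without bound in heavy traffic. Its node count must grow like $1/(1-r)$ in part of the parameter region, whereas the optimal count over the whole region is of order $\ln^2(1/\varepsilon)$.

With three or more levels, no bound independent of the traffic exists, even if the powers are replaced by arbitrary functions of one queue length each. At fixed $K$ and $\varepsilon<1$, the worst-case size is of exact order $(1-r)^{-e}$, with $e$ as in Table 1. The difficult cases are those in which the top $K-2$ levels nearly saturate the servers.

**Table 1. Worst-Case Exponents**

| Format | Exponent $e$ | $K=2$ | $3$ | $4$ | $5$ | $6$ |
|---|---|---|---|---|---|---|
| Geometric sum | $(K-2)/2$ | 0 | 1/2 | 1 | 3/2 | 2 |
| Sum of products | $\lfloor K/3\rfloor/2$ | 0 | 1/2 | 1/2 | 1/2 | 1 |
| Matrix product | $\min(K-2,1)/2$ | 0 | 1/2 | 1/2 | 1/2 | 1/2 |

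The multi-level PGF was obtained in [14], and a recursive solution of the related preemptive problem in [11]. Sums of geometric terms underlie the compensation approach [1] and the error bounds of Chen, Boucherie and Goseling [3]. Matrix products, also called tensor trains, are used to compute stationary distributions in [2], where the matrix size is chosen adaptively. Single product forms arise as multi-scale heavy-traffic limits of priority networks [5]. We know of no earlier lower bounds on the size of such approximations for a priority queue.

Our multi-level analysis rests on a mixed Poisson representation of the queue lengths. It is a finite-traffic counterpart of Groeneboom's description of the concave majorant of Brownian motion [8]. Formentin and Swart [7] showed that the Brownian convex hull governs the critical limit of a queue with a continuum of priorities. The two-level analysis uses hyperbolic contours [9, 12] and Newman's averaging argument from rational approximation [10].

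Section 2 sets out the model and the formats, and Section 3 treats two levels. Section 4 derives the mixed Poisson representation. Sections 5 and 6 give the lower and upper bounds for $K$ levels. Conclusions follow, and three technical arguments are placed in appendices.

## 2. Probability Generating Function

There are $K\ge2$ levels, with level 1 having the highest priority. The intensity $r_k>0$ is the arrival rate of level $k$ divided by the total service capacity, and $r\equiv r_1+\dots+r_K<1$. We write

$$
\delta_k\equiv1-(r_1+\dots+r_k),\qquad \delta_0\equiv1,\qquad \delta\equiv\delta_K=1-r,\qquad q_k\equiv\delta_k/\delta_{k-1}.
$$

Let $P(\mathbf n)$, $\mathbf n\in\mathbb N_0^K$, be the wait-conditional PMF. Let $\zeta_k^-\le\zeta_k^+$ be the roots of

$$
\zeta^2-b_k\zeta+1-\delta_k=0,\qquad b_k\equiv1+r-\sum_{j>k}r_jz_j .
$$

According to [14, equations (49) and (55)], the PGF of $P$ is given, for small positive $z_k$, by

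$$
G(\mathbf z)=\frac{\delta}{1-z_1\zeta_1^-}\prod_{k=2}^K\frac{1-z_k\zeta_k^+}{1-z_k\zeta_{k-1}^+}.
$$

The product $(1-z_k\zeta_j^+)(1-z_k\zeta_j^-)=1-b_jz_k+(1-\delta_j)z_k^2$ has the same value for $j=k$ and $j=k-1$. Since $\zeta_0^-=0$, it follows that

$$
G(\mathbf z)=\delta\prod_{k=1}^K\frac{1-z_k\zeta_{k-1}^-}{1-z_k\zeta_k^-}.\tag{1}
$$

We consider approximations $Q$ in three formats, all with complex coefficients:

$$
\begin{aligned}
\text{(geo)}\quad&Q(\mathbf n)=\sum_{j=1}^L w_j\,x_{j1}^{n_1}\cdots x_{jK}^{n_K},\qquad |x_{jk}|<1,\\
\text{(prd)}\quad&Q(\mathbf n)=\sum_{j=1}^L f_{j1}(n_1)\cdots f_{jK}(n_K),\qquad f_{jk}\in\ell^1,\\
\text{(mat)}\quad&Q(\mathbf n)=F_1(n_1)\cdots F_K(n_K).
\end{aligned}
$$

Here $0^0=1$. In the last format, the $F_k$ are matrices with at most $L$ rows and columns and with entries in $\ell^1$; $F_1$ is a row and $F_K$ is a column.

The norm $\|\cdot\|$ is the $\ell^1$ norm or, for measures, the total variation norm. We let $L_{\rm geo}(\varepsilon)$, $L_{\rm prd}(\varepsilon)$ and $L_{\rm mat}(\varepsilon)$ be the least $L$ for which $\|P-Q\|\le\varepsilon$ is attainable. All coefficients may depend on the intensities. Since $Q=0$ has error 1, the range of interest is $0<\varepsilon<1$.

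## 3. Two-Level Problem

In this section $K=2$, and $c,C$ denote positive absolute constants. Put $s=r_2(1-z)$, and let $\zeta(s)$ be the root of smaller modulus of $\zeta^2-(1+r_1+s)\zeta+r_1=0$. We use the following results from [13, Sections 2 and 4], which go back to [4, 6]:

$$
\sum_{m}P(\ell,m)z^m=W(s)(1-\zeta)\zeta^\ell,\qquad
W(s)=\frac{\delta}{r_1/\zeta-r}=\int\frac{\lambda}{\lambda+s}\,\mu(d\lambda).\tag{2}
$$

The function $W$ is the Laplace transform of the low-priority waiting time. The probability measure $\mu$ consists of a density between the points $(1\pm\sqrt{r_1})^2$ and, when $r_1<r^2$, an atom at $r_2\delta/r$. At the critical point $r_1=r^2$, it is

$$
\mu(d\lambda)=\frac{\delta}{2\pi r\lambda}\sqrt{\frac{(1+r)^2-\lambda}{\lambda-\delta^2}}\;d\lambda.\tag{3}
$$

### 3.1. Gauss–Chebyshev Rule

For $r_1>r^2$ there is no pole term, and the $L$-point rule of [13, Section 3] for the low-priority marginal reads

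$$
P_{\rm lo}(m)\simeq\frac{\delta}{2rL}\Bigl(\frac{r_2}{2\sqrt{r_1}}\Bigr)^m\sum_{k=1}^L\frac{\sin^2\theta_k}{(\alpha+\cos\theta_k)^{m+1}(\beta+\cos\theta_k)}.\tag{4}
$$

Here $\alpha=(1+r)/(2\sqrt{r_1})$ and $\beta=\tfrac12(r/\sqrt{r_1}+\sqrt{r_1}/r)>1$. The nodes are $\theta_k=\pi k/L$ or $\theta_k=\pi(k-\tfrac12)/L$.

Let $\alpha'=(1+r_1)/(2\sqrt{r_1})>1$. Summing (4) over $m$ gives the total mass

$$
\frac{\delta}{2rL}\sum_k\frac{\sin^2\theta_k}{(\alpha'+\cos\theta_k)(\beta+\cos\theta_k)}
\le\frac{\delta}{2rL}\sum_{\theta_k<\pi}\tan^2\frac{\theta_k}{2}
\le\frac{\delta}{2rL}\sum_{i\ge1}\frac{4L^2}{\pi^2(i-\frac12)^2}=\frac{\delta L}{r},
$$

where we used $\tan(\theta/2)\le2/(\pi-\theta)$. The true mass is 1, so we obtain the following bound.

**Proposition 1.** *If $r_1>r^2$, the rule (4) has $\ell^1$ error at most $\varepsilon$ only if $L\ge(1-\varepsilon)r/(1-r)$.*

### 3.2. Hyperbolic Contour

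Let $s_*\equiv\delta\delta_1/8$. We have $(1-\sqrt{r_1})^2\ge\delta_1^2/4\ge2s_*$. When the atom is present, $r_2>r\delta$, so that $\delta_1=\delta+r_2<2r_2/r$ and the atom lies above $4s_*$. Thus $\mu$ is carried by $[2s_*,\infty)$.

We open the contour in Cauchy's formula for (2) into a hyperbola. The arc at infinity vanishes because $W(s)=O(1/|s|)$. This gives $P=\int_{-\infty}^\infty\Phi(u)\,du$, where

$$
\Phi(u)(\ell,m)\equiv\frac{s'(u)}{2\pi i}\,W(s)(1-\zeta)\zeta^\ell\frac{r_2^m}{(r_2-s)^{m+1}},\qquad s=s(u)\equiv-s_*\sin\Bigl(\frac\pi6-iu\Bigr).\tag{5}
$$

We now bound $\|\Phi(u)\|$ in the strip $|\operatorname{Im}u|\le\pi/12$. Write $x=\operatorname{Re}u$, $\phi=\pi/6+\operatorname{Im}u\in[\pi/12,\pi/4]$ and $w=s+s_*$. Direct calculation gives

$$
\operatorname{Re}s=-s_*\sin\phi\cosh x,\quad |s'|\le s_*\cosh x,\quad |w|=s_*(\cosh x-\sin\phi),\quad \operatorname{Re}w\ge-|\operatorname{Im}w|.
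$$

Hence $w$ lies in the sector $\Sigma=\{|\arg w|\le3\pi/4\}$. This sector is preserved by inversion and by adding positive numbers. For $a\ge0$ and $w\in\Sigma$, we have $|a+w|\ge c_0(a+|w|)$ with $c_0=\cos(3\pi/8)$.

First, the sum over $m$ is controlled by

$$
|s'|\sum_m\frac{r_2^m}{|r_2-s|^{m+1}}=\frac{|s'|}{|r_2-s|-r_2}\le\frac{|s'|}{|\operatorname{Re}s|}\le C.
$$

Second, $|\lambda+s|=|(\lambda-s_*)+w|\ge c_0(\lambda+|w|)/2$ on the support of $\mu$, so $|W(s)|\le CW(|w|)$. For real $t>0$, put $\psi=r_1/\zeta(t)-1>0$. Then

$$
t=\frac{\psi(\psi+\delta_1)}{1+\psi}\le\frac{\delta_1}{\delta}(\psi+\delta)^2,
\qquad\text{so that}\qquad
W(t)=\frac{\delta}{\psi+\delta}\le\sqrt{\frac{\delta\delta_1}{t}}.
$$

Consequently $|W(s)|\le Ce^{-|x|/2}$.

Third, let $\omega=\zeta/\sqrt{r_1}$, so that $|\omega|<1$, and let $V=(1+\omega)/(1-\omega)$. We have

$$
\sqrt{r_1}\,\frac{(1-\omega)^2}{\omega}=s+(1-\sqrt{r_1})^2\in\Sigma,\qquad V^2=1+\frac{4\omega}{(1-\omega)^2}.
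$$

Therefore $V^2\in\Sigma$ and $|V|^2\ge c_0$. Since $\operatorname{Re}V>0$, also $\operatorname{Re}V\ge c_0|V|$. It follows that

$$
\frac{1-|\omega|^2}{|1-\omega|}=\frac{2\operatorname{Re}V}{|1+V|}\ge c,
$$

so $|1-\omega|\le C(1-|\omega|)$. The same inequality holds for $\zeta$, because $1-\zeta=(1-\sqrt{r_1})+\sqrt{r_1}(1-\omega)$. Thus $\sum_\ell|1-\zeta||\zeta|^\ell\le C$.

Together these give $\|\Phi(u)\|\le Ce^{-|x|/2}$ in the strip, for all intensities.

We use the following error bound [12, Theorem 5.1]. Suppose a function is analytic in $|\operatorname{Im}u|<a$, decays uniformly there, and has absolute integral at most $M$ along each horizontal line. Then the trapezoidal rule with step $h$ has error at most $2M/(e^{2\pi a/h}-1)$.

We apply this to finite linear combinations of the entries of $\Phi$ with coefficients of modulus at most 1, and then truncate the sum. With $h=\pi/\sqrt{3n}$, we obtain

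$$
\Bigl\|P-h\sum_{|j|\le n}\Phi(jh)\Bigr\|\le C\bigl(e^{-\pi^2/(6h)}+e^{-nh/2}\bigr)=2Ce^{-\pi\sqrt{n/12}}.\tag{6}
$$

The approximation in (6) is a geometric sum with $2n+1$ terms.

### 3.3. Optimality

Let $\varepsilon\le1/e$, $r_1=r^2$ and $\delta\le\varepsilon/3$. By (2),

$$
P_{\rm lo}(m)=\int(1-x)x^m\,\mu(d\lambda),\qquad x=\frac{r_2}{r_2+\lambda}.
$$

Put $y=(1-x)/(1+x)=\lambda/(\lambda+2r\delta)$. For $\delta^2<\lambda\le\delta$ we have $\lambda\le3\delta y$ and $dy/y\le d\lambda/\lambda$. Hence (3) gives

$$
\mu(d\lambda)\ge c\,(\delta/y)^{1/2}\,dy/y\qquad\text{for }\delta\le y\le1/3.\tag{7}
$$

Suppose a geometric sum with $L$ terms is within $\varepsilon$ of $P$. Summing over $\ell$ gives a sum $Q_{\rm lo}(m)=\sum_{j\le L}w_jx_j^m$ within $\varepsilon$ of $P_{\rm lo}$. Let

$$
B(x)=\prod_{j=1}^L\frac{x-x_j}{1-\bar x_jx}.
$$

For real $x$, the $j$-th factor has modulus at least $|y-a_j|/(y+a_j)$, where $a_j=|1-x_j|/|1+x_j|$. Moreover,

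$$
\int_0^\infty\ln\frac{|y-a_j|}{y+a_j}\,\frac{dy}{y}=-\frac{\pi^2}{2}.
$$

Let $U=\lfloor\ln(1/\varepsilon)\rfloor$, and consider the $U$ intervals $[y_0,ey_0]$ with $y_0=\delta,\delta e,\dots,\delta e^{U-1}$. All lie in the range of (7). On at least one of them, $\int\ln|B|\,dy/y\ge-\pi^2L/(2U)$. By Jensen's inequality, $\int|B|^2\,dy/y\ge e^{-\pi^2L/U}$ on that interval.

Let $x_0$ correspond to its endpoint $y_0$, and set

$$
f(x)=B(x)\frac{\sqrt{1-x_0^2}}{1-x_0x}=\sum_{a\ge0}f_ax^a.
$$

Since $|B|=1$ on the unit circle, $\sum|f_a|^2=1$. On the chosen interval,

$$
(1-x)|f(x)|^2=\frac{|B|^2}{1+x}\cdot\frac{4yy_0}{(y+y_0)^2}\ge\frac{|B|^2}{3}.
$$

The numbers $g_m=\sum_{a+b=m}f_a\bar f_b$ satisfy $|g_m|\le1$ by the Cauchy–Schwarz inequality. Also $\sum_mg_mQ_{\rm lo}(m)=0$, because $f(x_j)=0$ for every $j$. Therefore

$$
\varepsilon\ge\sum_mg_mP_{\rm lo}(m)=\int(1-x)|f(x)|^2\mu(d\lambda)\ge c\,e^{-U/2-\pi^2L/U}.
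$$

This gives $L\ge U(U/2-C)/\pi^2$. Combining it with (6), we have proved the following.

**Theorem 1.** *For $K=2$, as $\varepsilon\to0$,*

$$
\Bigl(\frac1{2\pi^2}-o(1)\Bigr)\ln^2\frac1\varepsilon\;\le\;\sup_{r_1,r_2}L_{\rm geo}(\varepsilon)\;\le\;\Bigl(\frac{24}{\pi^2}+o(1)\Bigr)\ln^2\frac1\varepsilon ,
$$

*where the supremum is over the entire ergodic region.*

## 4. Mixed Poisson Representation

### 4.1. Exact Model

We return to general $K$. Let $\Gamma,\Gamma'$ be independent gamma variables of shape $1/2$ and unit scale. For $0\le y\le1$, let $\pi_y$ be the law of

$$
\tau=(1+\sqrt{1-y})^2\,\Gamma+(1-\sqrt{1-y})^2\,\Gamma'.
$$

Then $\mathbb E\tau=2-y$ and, for $y>0$ and $s\ge0$,

$$
\mathbb E\,e^{-s\tau/y^2}=\frac{y}{\sqrt{(s+2-y)^2-4(1-y)}}.\tag{8}
$$

Take a Poisson process of points $y_i$ on $(\delta,1]$ with intensity $dy/y$. Give each point an independent mark $\tau_i$ with law $\pi_{y_i}$, and put $t_i=\tau_i/y_i^2$. Assign to level $k$ the interval $I_k=(\delta_k,\delta_{k-1}]$, which has length $r_k$. Let $J_k$ be the number of points in $I_k$, and let

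$$
\Lambda_k\equiv\sum_it_i\,\bigl|I_k\cap(0,y_i)\bigr|.
$$

Given the points and marks, let the variables $N_k-J_k$ be independent and Poisson with means $\Lambda_k$.

To find the PGF of $\mathbf N=(N_1,\dots,N_K)$, set $z(y)=z_k$ on $I_k$ and

$$
s(y)=\int_\delta^y(1-z(u))\,du,\qquad b(y)=s(y)+2-y,\qquad\Delta(y)=b(y)^2-4(1-y).
$$

The conditional PGF is $\prod_iz(y_i)e^{-t_is(y_i)}$. The exponential formula for Poisson processes and (8) then give

$$
\ln\mathbb E\prod_kz_k^{N_k}=\ln\delta+\int_\delta^1\frac{z(y)}{\sqrt{\Delta(y)}}\,dy.
$$

Let $\zeta(y)=(b-\sqrt\Delta)/2$, which solves $\zeta^2-b\zeta+1-y=0$. On $I_k$ we have $b'=-z_k$, so differentiation gives $\sqrt\Delta\,\zeta'=z_k\zeta-1$. The integrand is therefore the derivative of $\ln(1-z_k\zeta(y))$. Since $b(\delta_k)=b_k$, we have $\zeta(\delta_k)=\zeta_k^-$, and (1) is recovered. **Thus $\mathbf N$ has law $P$.**

Call level $k$ *active* if $J_k\ge1$, and *passive* otherwise. The levels are passive independently, with probabilities $q_k$. Define

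$$
X_k\equiv\delta_k\Lambda_k,\qquad Y_k\equiv\delta_k^2\sum_{y_i>\delta_k}t_i .
$$

We have $\mathbb E\sum_{y_i>u}t_i\le\int_u^12y^{-3}dy\le u^{-2}$. Evaluating this at $u=\delta_k$, and integrating it over $I_k$, gives

$$
\mathbb EY_k\le1,\qquad\mathbb EX_k\le1.\tag{9}
$$

The Poisson means can be written as

$$
\Lambda_l=\begin{cases}
X_l/\delta_l&\text{if $l$ is active},\\
r_lY_k/\delta_k^2&\text{if $l$ is passive and $k$ is the last active level before $l$},\\
0&\text{if levels $1,\dots,l$ are all passive}.
\end{cases}\tag{10}
$$

The middle line explains the exponents. Consecutive passive levels are Poisson samples of the same variable $Y_k$. In heavy traffic their queue lengths can be of order $1/\delta$ while remaining proportional to within $\delta^{-1/2}$. Each separate constraint of this kind uses three levels, one active and two passive.

### 4.2. Rounded Model

Let $Z$ be the collection of pairs $(X_k,Y_k)$ over the active levels. For $h>0$, call the intervals $[ih,(i+1)h)$, $i\in\mathbb N_0$, *cells*. Form $Z'=(X_k',Y_k')$ by replacing each coordinate of $Z$ by an independent uniform point of its cell. Let $P'$ be the law of $\mathbf N$ when $Z'$ replaces $Z$ in (10). The following is proved in Appendix A.

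**Lemma 1.** *For every $\eta>0$ there is $h\in(0,1]$, depending only on $K$ and $\eta$, such that $\|P-P'\|\le\eta$ for all intensities.*

Conditionally on $\mathbf J=(J_1,\dots,J_K)$, any $j$ coordinates of $Z'$ have joint density at most $h^{-j}$.

## 5. Lower Bounds

We shall turn a short approximation into a matrix of low rank, and then apply the following inequality from Appendix B.

**Lemma 2.** *Let $B$ be a finite non-negative square matrix whose entries sum to at most 1. Suppose that $0\le d_i\le\min(B_{ii},d)$ and $\sum_id_i\ge p$. If $\sum_{i,j}|B_{ij}-B'_{ij}|\le\varepsilon<p$, then $\operatorname{rank}B'\ge(p-\varepsilon)^2/(8d)$.*

Let $K\ge3$. Fix $q_2,\dots,q_K\in(0,1)$ and let $\delta\to0$. Then $\delta_1,\dots,\delta_K$ and $r_2,\dots,r_K$ are fixed multiples of $\delta$. In this section, constants may depend on $q_2,\dots,q_K$ and $\varepsilon$, but not on $\delta$.

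With $m=\lfloor K/3\rfloor$, we associate with each format a pattern of active and passive levels, as in Table 2. Levels not listed are unrestricted. The pattern occurs with probability $(1-\delta_1)p$, which tends to $p$.

**Table 2. Patterns**

| Format | Active levels | Passive levels | $p$ |
|---|---|---|---|
| geo | $1$ | $2,\dots,K$ | $q_2\cdots q_K$ |
| prd | $3j-2$ for $j\le m$ | $3j-1,\,3j$ for $j\le m$ | $\prod_{j=1}^mq_{3j-1}q_{3j}\prod_{j=2}^m(1-q_{3j-2})$ |
| mat | $1$ | $2,\,3$ | $q_2q_3$ |

Let $\varepsilon<p$ and $\eta=(p-\varepsilon)/4$, and take $h$ from Lemma 1. If $Q$ has size $L$ and $\|P-Q\|\le\varepsilon$, then $\|P'-Q\|\le\varepsilon+\eta$. We work in the rounded model.

For a listed passive level $l$, let $k$ be the last active level before it in the pattern. Put

$$
\kappa_l=\delta r_l/\delta_k^2,\qquad v_l(\mathbf n)=\delta n_l/\kappa_l .
$$

The number $\kappa_l$ is a constant. On the pattern, (10) shows that $v_l(\mathbf N)$ has conditional mean $Y_k'$ and conditional variance $\delta Y'_k/\kappa_l$.

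Let $\mathcal G$ be the event that the pattern occurs and that, for all these pairs $(k,l)$,

$$
1/A\le Y_k'\le A,\qquad|v_l(\mathbf N)-Y_k'|\le A\sqrt\delta.\tag{11}
$$

On the pattern, the three inequalities fail with probabilities at most $1/(Ah)$, $2/A$ and $2/(\kappa_lA^2)$. These bounds follow from the density bound, from (9) and from Chebyshev's inequality, respectively. We may therefore fix $A$ so that $\Pr(\mathcal G)\ge p-\eta$ for all small $\delta$.

### 5.1. Geometric Sums

For small $\delta$, the event $\mathcal G$ places $\mathbf N$ in the tube

$$
S=\bigl\{\mathbf n\in\mathbb N_0^K:\ v_l(\mathbf n)\ge1/(2A),\ \ |v_l(\mathbf n)-v_2(\mathbf n)|\le2A\sqrt\delta\ \text{ for }l=3,\dots,K\bigr\}.
$$

Let $\mathcal A$ be the set of vectors $\mathbf a$ with $a_1=a_2=0$ such that, for $l\ge3$, $a_l$ is a multiple of $\lfloor4A\kappa_l\delta^{-1/2}\rfloor+1$ lying in $[0,\kappa_l/(2A\delta)]$. Then $|\mathcal A|\ge c\,\delta^{-(K-2)/2}$.

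The translates $S-\mathbf a$ lie in $\mathbb N_0^K$. They are pairwise disjoint, because two points of $S$ with the same second coordinate differ by at most $4A\kappa_l\delta^{-1/2}$ in coordinate $l\ge3$. For $\mathbf a,\mathbf a'\in\mathcal A$, define

$$
B(\mathbf a,\mathbf a')=\frac1{|\mathcal A|}\sum_{\mathbf n\in S-\mathbf a}P'(\mathbf n+\mathbf a'),
$$

and define $B'$ in the same way from $Q$.

By disjointness, the entries of $B$ sum to at most 1, and those of $|B-B'|$ to at most $\varepsilon+\eta$. Every diagonal entry of $B$ equals $P'(S)/|\mathcal A|$, and $P'(S)\ge p-\eta$. Each geometric term contributes to $B'$ a function of $\mathbf a$ times a function of $\mathbf a'$, so $\operatorname{rank}B'\le L$. Lemma 2, with $d=1/|\mathcal A|$, gives

$$
L\ge\eta^2|\mathcal A|/8\ge c'\delta^{-(K-2)/2}.
$$

### 5.2. Sums of Products

Let $g=H\sqrt\delta$, with $H$ to be chosen. For $\mathbf i,\mathbf i'\in\{0,\dots,\lfloor A/g\rfloor\}^m$, let $B(\mathbf i,\mathbf i')$ be the $P'$-mass of the set

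$$
\bigl\{\mathbf n:\ \lfloor v_{3j-1}(\mathbf n)/g\rfloor=i_j,\ \ \lfloor v_{3j}(\mathbf n)/g\rfloor=i'_j\ \text{ for }j=1,\dots,m\bigr\}.
$$

Define $B'$ in the same way from $Q$. These sets are disjoint, so the entries of $B$ and $|B-B'|$ have the same bounds on their sums as before. Each product term contributes a matrix of rank at most one, so $\operatorname{rank}B'\le L$.

Remove from $\mathcal G$ the outcomes in which some $Y'_{3j-2}$ lies within $A\sqrt\delta$ of a multiple of $g$, and call the remainder $\mathcal G'$. By the density bound, the probability removed is at most

$$
\frac mh\Bigl(\frac Ag+2\Bigr)2A\sqrt\delta=\frac mh\Bigl(\frac{2A^2}{H}+4A\sqrt\delta\Bigr).
$$

This is at most $\eta$ for a large fixed $H>A$ and all small $\delta$.

On $\mathcal G'$, (11) shows that both $\mathbf i$ and $\mathbf i'$ equal the vector $(\lfloor Y'_{3j-2}/g\rfloor)_{j\le m}$. Let $d_{\mathbf i}$ be the probability that $\mathcal G'$ occurs and this vector equals $\mathbf i$. Then

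$$
d_{\mathbf i}\le B(\mathbf i,\mathbf i),\qquad d_{\mathbf i}\le(g/h)^m,\qquad\sum_{\mathbf i}d_{\mathbf i}\ge p-2\eta .
$$

Lemma 2 gives $L\ge\eta^2(h/g)^m/8=c\,\delta^{-m/2}$.

### 5.3. Matrix Products

We repeat Section 5.2 with $m$ replaced by 1. The entry $B'(i,i')$ is now a row vector formed from $F_1,F_2$ and depending only on $i$, multiplied by a column vector formed from $F_3,\dots,F_K$ and depending only on $i'$. Again $\operatorname{rank}B'\le L$, and so $L\ge c\,\delta^{-1/2}$.

The three cases may be summarized as follows.

**Theorem 2.** *Let $K\ge3$ and fix $q_2,\dots,q_K\in(0,1)$. For each format, take $e$ from Table 1 and $p$ from Table 2. If $0<\varepsilon<p$, there is $c>0$ such that $L(\varepsilon)\ge c\,\delta^{-e}$ for all sufficiently small $\delta$.*

For example, let $(r_1,r_2,r_3)=(1-3\delta,\delta,\delta)$. For any fixed error below $1/3$, every format needs size at least a constant times $\delta^{-1/2}$.

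## 6. Upper Bounds

The intensities are now arbitrary, and constants depend only on $K$ and $\varepsilon$. Put $R=1/\delta_{K-2}\ge1$.

Write $\mathrm{Po}(a)$ for the Poisson PMF of mean $a$. The Hellinger affinity of $\mathrm{Po}(a)$ and $\mathrm{Po}(b)$ is $\exp(-(\sqrt a-\sqrt b)^2/2)$, whence

$$
\|\mathrm{Po}(a)-\mathrm{Po}(b)\|\le2|\sqrt a-\sqrt b|.\tag{12}
$$

Shifting $\mathrm{Po}(a)$ by one unit changes it by $\mathbb E|N/a-1|\le a^{-1/2}$, where $N\sim\mathrm{Po}(a)$. For a cell $I$, define the *block*

$$
U_I(\rho_1,\dots,\rho_v)\equiv\frac1h\int_I\mathrm{Po}(\rho_1t)\otimes\dots\otimes\mathrm{Po}(\rho_vt)\,dt .
$$

### 6.1. Finite Mixture

Apply Lemma 1 with $\eta=\varepsilon/8$. Conditionally on $\mathbf J$ and on the cells, (10) shows that the rounded model is a tensor product of the following factors:

1. For each level before the first active one, a unit mass at zero.
2. For each active level $k$, a block $U_I(1/\delta_k)$ shifted by $J_k$.
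3. For each maximal run of $v\ge1$ passive levels following an active level $k$, a block $U_I(r_{k+1}/\delta_k^2,\dots,r_{k+v}/\delta_k^2)$.

If a run has $v\ge2$, then $k\le K-2$, and all its parameters are at most $1/\delta_k\le R$. The runs satisfy $\sum(v+1)\le K$. Consequently,

$$
\sum(v-1)\le K-2,\qquad\#\{\text{runs with }v\ge2\}\le\lfloor K/3\rfloor.\tag{13}
$$

We reduce the number of components in three steps, each costing at most $\eta$.

First, the average of $t^{-1/2}$ over a cell is at most $2/\sqrt h$, and $\mathbb EJ_k\le\ln(1/\delta_k)$. Omitting the shift $J_k$ therefore costs at most $2\sqrt{\delta_k/h}\,\ln(1/\delta_k)$. We choose $\theta>0$ so that this is at most $\eta/K$ whenever $\delta_k<\theta$, and omit the shift at all such levels.

Second, the other levels have $\mathbb EJ_k\le\ln(1/\theta)$. We discard the outcomes in which one of their shifts exceeds a sufficiently large constant.

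Third, by (9), we may discard the outcomes in which a cell lies beyond a sufficiently large constant.

Thus $P$ is within $\varepsilon/2$ of a mixture, of total weight at most 1, of a bounded number of the tensor products above. Their shifts are bounded, and their cells come from a fixed finite list. It remains to approximate each factor within $\gamma$, where $(1+\gamma)^K-1=\varepsilon/2$.

### 6.2. Products and Matrix Products

Factors involving one level need no approximation. In a block with $v\ge2$, round $\sqrt t$ down to a multiple of $\gamma/(2K\sqrt R)$. By (12), the error is at most $\gamma$. The result is a mixture of $O(\sqrt R)$ products of Poisson PMFs. Multiplying out and using (13) gives

$$
L_{\rm prd}(\varepsilon)=O\bigl(R^{\lfloor K/3\rfloor/2}\bigr).
$$

Each rounded block is also a matrix product of size $O(\sqrt R)$, consisting of a row, diagonal matrices and a column. Concatenating blocks does not increase the size. Adding the components of the mixture adds their sizes. Hence $L_{\rm mat}(\varepsilon)=O(\sqrt R)$. Note that $R=1$ when $K=2$.

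### 6.3. Geometric Sums

Appendix C shows that each block of length $v$ occurring above is within $\gamma$ of a geometric sum with $O(R^{(v-1)/2})$ terms. It also shows that a one-level block with a bounded shift needs $O(1)$ terms. The unit mass at zero is itself geometric. Multiplying out and using (13) gives $L_{\rm geo}(\varepsilon)=O(R^{(K-2)/2})$.

**Theorem 3.** *Let $K\ge2$ and $0<\varepsilon<1$. There is $C=C(K,\varepsilon)$ such that, for all intensities and each format,*

$$
L(\varepsilon)\le C\,\delta_{K-2}^{-e},
$$

*with $e$ as in Table 1. In the product and matrix formats, all factors can be taken non-negative.*

To combine Theorems 2 and 3, observe that each $p$ in Table 2 can be made arbitrarily close to 1. One takes $q_k$ near 1 at the passive levels and near 0 at the active levels $k\ge2$. Thus Theorem 2 applies to every $\varepsilon<1$. Moreover, $\delta_{K-2}\ge\delta$, and $L(\varepsilon)\ge1$ always. The last fact covers both $K=2$ and values of $\delta$ that are not small. We arrive at the main result.

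**Theorem 4.** *Let $K\ge2$ and $0<\varepsilon<1$. There are constants $c,C>0$, depending only on $K$ and $\varepsilon$, such that for every $0<r<1$ and each format,*

$$
c\,(1-r)^{-e}\;\le\;\max_{r_1+\dots+r_K=r}L(\varepsilon)\;\le\;C\,(1-r)^{-e},
$$

*where*

$$
e_{\rm geo}=\frac{K-2}{2},\qquad e_{\rm prd}=\frac12\Bigl\lfloor\frac K3\Bigr\rfloor,\qquad e_{\rm mat}=\frac12\min(K-2,1).
$$

## 7. Conclusions

For two levels, the quadrature approach of [13] can be made uniform over the ergodic region, with an optimal node count of order $\ln^2(1/\varepsilon)$. For three or more levels, no uniform rule exists in any of the three formats. Only the matrix product has a worst-case exponent that stays bounded as levels are added.

The growth requires the top $K-2$ levels to approach saturation. If the positive arrival fractions $r_k/r$ are held fixed, Theorem 3 gives bounded size as $r\to1$.

The bounds concern a single approximation serving all queue lengths. They do not exclude exact formulas of other kinds, or rules whose nodes depend on $\mathbf n$. The upper bounds do not control relative error in the tails. For $K\ge3$, their constants come from a compactness argument, and the optimal dependence on $\varepsilon$ remains open.

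## Appendix A. Rounding Error

For points in $I_k$, put $w_i=\delta_k/y_i$. These form a Poisson process on $[q_k,1)$ with intensity $dw/w$. Let

$$
\xi_k=\sum_{y_i\in I_k}\tau_i\,\bigl(w_i(1-w_i),\,w_i^2\bigr).
$$

The pairs $(J_k,\xi_k)$ are independent across levels. If $k'$ is the last active level before $k$, then

$$
(X_k,Y_k)=\xi_k+\bigl(\delta_kr_k/\delta_{k'}^2,\ \delta_k^2/\delta_{k'}^2\bigr)Y_{k'}.\tag{14}
$$

Both coefficients lie in $[0,1]$. If there is no such $k'$, the second term is absent.

We first show that the law of $(J_k,\xi_k)$ on $\{J_k\ge1\}$ is continuous in total variation under translations of $\xi_k$, uniformly in the intensities.

Condition on $J_k$ and on all marked points of level $k$ except the one with the largest $w$. Let $a$ be the maximum of $q_k$ and the other $w_i$. The remaining point has density $1/(w\ln(1/a))$ on $(a,1)$, and its mark has law $\pi_{\delta_k/w}$. The map $(w,\tau)\mapsto\tau(w(1-w),w^2)$ is a diffeomorphism of $(0,1)\times(0,\infty)$ onto $(0,\infty)^2$. Hence this point's contribution to $\xi_k$ has a density $f_{a,\delta_k}$.

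Let $0<\theta<1/2$. On $\{J_k\ge1\}$, the event $a>1-\theta$ requires a point with $w>1-\theta$, and so has probability at most $\theta$. The event $a<\theta$ requires $q_k<\theta$ and at most one point in $[\theta,1)$, and so has probability at most $\theta(1+\ln(1/\theta))$. Outside these events, $(a,\delta_k)$ lies in the compact set

$$
\mathcal K_\theta=\{(a,d):\ \theta\le a\le1-\theta,\ 0\le d\le a\},
$$

because $\delta_k\le q_k\le a$.

The map $y\mapsto\pi_y$ is continuous in total variation on $[0,1]$. Indeed, given $\Gamma'$, the density of $\tau$ is a translate of a gamma density dilated by a factor in $[1,4]$, and both operations are continuous in $L^1$. By dominated convergence, $(a,d)\mapsto f_{a,d}$ is continuous from $\mathcal K_\theta$ to $L^1(\mathbb R^2)$. Its image is compact, so translation is uniformly continuous on it.

Given $\eta'>0$, we choose first $\theta$ and then $h$ small. Any translation of $\xi_k$ by at most $2h$ in each coordinate then changes the law of $(J_k,\xi_k)$ on $\{J_k\ge1\}$ by at most $\eta'$.

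Now fix the set of active levels. Let $f$ be the density of $(\mathbf J,Z)$ on this event, and let $n\le2K$ be the dimension of $Z$. By (14), translating $Z$ by $u$ with $|u|_\infty\le h$ amounts to translating each $\xi_k$ by at most $2h$ in each coordinate. By independence, $\|f-f(\cdot+u)\|\le K\eta'$. Averaging $f$ over the cells therefore changes it by at most

$$
h^{-n}\int_{|u|_\infty\le h}\|f-f(\cdot+u)\|\,du\le4^KK\eta'.
$$

There are $2^K$ possible sets of active levels, so the laws of $(\mathbf J,Z)$ and $(\mathbf J,Z')$ differ by at most $8^KK\eta'$. The PMFs $P$ and $P'$ are the images of these laws under the same Markov kernel. Taking $\eta'=\eta/(8^KK)$ proves Lemma 1.

## Appendix B. Rank Inequality

Let $M=4d/(p-\varepsilon)$. At most $2/M$ indices have a row sum or column sum of $B$ exceeding $M$. Delete the rows and columns with these indices from both $B$ and $B'$. This reduces $\sum d_i$ by at most $2d/M=(p-\varepsilon)/2$.

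The remaining matrix $B$ has trace at least $(p+\varepsilon)/2$. By Schur's test, its spectral norm is at most $M$. Let $\Pi$ be the orthogonal projection onto the range of the remaining $B'$. The entries of $I-\Pi$ have modulus at most 1, so

$$
\frac{p+\varepsilon}{2}\le\operatorname{tr}B=\operatorname{tr}(\Pi B)+\operatorname{tr}\bigl((I-\Pi)(B-B')\bigr)\le M\operatorname{rank}B'+\varepsilon .
$$

Deletion cannot increase the rank, and Lemma 2 follows.

## Appendix C. Geometric Sums for a Block

Fix a cell $I$, a length $v$ and an error $\gamma>0$. Let $\rho_1>0$ be arbitrary, and let $0<\rho_2,\dots,\rho_v\le R$. Constants may depend on $I,v,\gamma$ only.

For $f\in L^1(0,\infty)$, put $\mathcal P_\rho f=\int_0^\infty f(x)\,\mathrm{Po}(\rho x)\,dx$. Then $\|\mathcal P_\rho f\|\le\|f\|_{L^1}$. For $\operatorname{Re}a>0$,

$$
(\mathcal P_\rho e^{-ax})(n)=\frac1{a+\rho}\Bigl(\frac{\rho}{a+\rho}\Bigr)^n,\tag{15}
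$$

which is a geometric term with a non-zero ratio of modulus less than 1.

At a cost of $\gamma/2$, replace the uniform density on $I$ by a continuous probability density $\varphi$ supported in some $[t_0,t_1]$ with $t_0>0$. Let $D=t_1+1$. Choose a continuous $\chi:[0,\infty)\to[0,1]$ that equals 1 on $[0,t_1+\tfrac12]$ and vanishes beyond $D$.

Let $0<\beta\le\min(t_0,\tfrac12)$. By Weierstrass's theorem in the variable $e^{-x}$, there are finite linear combinations $\tilde\varphi,\tilde\chi$ of the functions $e^{-jx}$, $j\ge1$, such that

$$
|\varphi(x)-\tilde\varphi(x)|\le\beta e^{-x},\qquad|\chi(x)-\tilde\chi(x)|\le\beta e^{-x}.
$$

These do not depend on $R$ or on the $\rho_i$.

Put $s=\beta/\sqrt R$ and $n=\lceil D\sqrt R/\beta^2\rceil$, and take the Fejér kernel

$$
F(x)=\frac1D\sum_{|l|<n}\Bigl(1-\frac{|l|}{n}\Bigr)e^{2\pi ilx/D}.
$$

It is non-negative and has unit mass per period. Since $F(x)\le D/(4nx^2)$ for $|x|\le D/2$, its mass on $[-s,s]$ is at least $1-D/(2ns)\ge1-\beta/2$. Also $\int_0^\infty e^{-x}F(x-t)\,dx\le1/(1-e^{-D})<2$.

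For $2\le i\le v$, define

$$
V_i(t)=\mathcal P_{\rho_i}\bigl[\tilde\chi(x)F(x-t)\bigr].
$$

Replacing $\tilde\chi$ by $\chi$ changes this by at most $2\beta$, and the measure $\chi(x)F(x-t)\,dx$ has mass at most 1. Hence $\|V_i(t)\|\le2$ for every $t\ge0$.

For $t\in[t_0,t_1]$, the same measure puts mass at least $1-\beta/2$ on $[t-s,t+s]$. On that interval, (12) gives $\|\mathrm{Po}(\rho_ix)-\mathrm{Po}(\rho_it)\|\le2\beta/\sqrt{t_0}$. Therefore

$$
\|V_i(t)-\mathrm{Po}(\rho_it)\|\le3\beta+2\beta/\sqrt{t_0}\qquad(t_0\le t\le t_1).
$$

In the block with density $\varphi$, we replace the last $v-1$ Poisson factors by the $V_i$, and then replace $\varphi$ by $\tilde\varphi$. The result is

$$
Q=\int_0^\infty\tilde\varphi(t)\,\mathrm{Po}(\rho_1t)\otimes V_2(t)\otimes\dots\otimes V_v(t)\,dt .
$$

The added error is at most $2^v\bigl[\beta+v(3\beta+2\beta/\sqrt{t_0})\bigr]$. We fix $\beta$ so that this is at most $\gamma/2$.

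By (15), each $V_i(t)$ is a sum of $O(n)$ fixed geometric terms, each multiplied by a factor $e^{-2\pi ilt/D}$. After multiplying out, every integral over $t$ is again of the form (15). Thus $Q$ is a geometric sum with $O(n^{v-1})=O(R^{(v-1)/2})$ terms.

Finally, let $v=1$ and shift the resulting sum $\sum_iw_ix_i^n$ by $j\ge1$ places. For $n\ge j$, the shifted sequence agrees with $\sum_iw_ix_i^{-j}x_i^n$. The difference is a sequence $E$ supported on $\{0,\dots,j-1\}$.

Interpolate $E$ on this set by a geometric sum with the $j$ ratios $ae^{2\pi il/j}$, where $0\le l<j$ and $0<a<1$. The interpolant takes the value $a^{kj}E(n)$ at $n+kj$. Its distance from $E$ is therefore $\|E\|a^j/(1-a^j)$, which tends to zero with $a$. A shift by $j$ thus costs only $j$ further terms and an arbitrarily small further error, which we accommodate by starting from $\gamma/2$ in place of $\gamma$.

## References

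[1] Adan I, Wessels J, Zijm W (1993) A compensation approach for two-dimensional Markov processes. *Advances in Applied Probability* 25(4):783–817.

[2] Bolten M, Kahl K, Kressner D, Macedo F, Sokolović S (2016) Multigrid methods combined with low-rank approximation for tensor structured Markov chains. arXiv:1605.06246.

[3] Chen Y, Boucherie R, Goseling J (2015) Invariant measures and error bounds for random walks in the quarter-plane based on sums of geometric terms. arXiv:1502.07218.

[4] Cohen J (1956) Certain delay problems for a full availability trunk group loaded by two traffic sources. *Philips Telecommunications Review* 16(3):105–113.

[5] Dai JG, Huo D (2024) Asymptotic product-form steady-state for multiclass queueing networks with SBP service policies in multi-scale heavy traffic. arXiv:2403.04090.

[6] Davis R (1966) Waiting-time distribution of a multi-server, priority queuing system. *Operations Research* 14(1):133–136.

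[7] Formentin M, Swart J (2015) The limiting shape of a full mailbox. arXiv:1511.04261.

[8] Groeneboom P (1983) The concave majorant of Brownian motion. *Annals of Probability* 11(4):1016–1027.

[9] López-Fernández M, Palencia C (2004) On the numerical inversion of the Laplace transform of certain holomorphic mappings. *Applied Numerical Mathematics* 51:289–303.

[10] Newman D (1964) Rational approximation to $|x|$. *Michigan Mathematical Journal* 11(1):11–14.

[11] Sleptchenko A, Selen J, Adan I, van Houtum GJ (2014) Joint queue length distribution of multi-class, single server queues with preemptive priorities. arXiv:1411.3176.

[12] Trefethen L, Weideman J (2014) The exponentially convergent trapezoidal rule. *SIAM Review* 56(3):385–458.

[13] Zuk J, Kirszenblat D (2023) Analytic approach to the non-preemptive Markovian priority queue. arXiv:2312.03992.

[14] Zuk J, Kirszenblat D (2023) Joint queue-length distribution for the non-preemptive multi-server multi-level Markovian priority queue. arXiv:2311.01641.
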